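\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\down}[1]{\llbracket #1\rrbracket}
\newcommand{\av}{\operatorname{av}}

\title{Flag-Algebra Certificates for Rational Tur\'an Densities\\
Can Require Any Real Number Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flag-algebra certificate bounds a Tur\'an density by means of finitely many
positive semidefinite matrices. The Lean tactic of Jeong, Park, Hyun, Oum, and
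Yang checks such certificates when the matrices are rational. We show that this
restriction loses sharp bounds, even rational ones, and that larger flags do
not repair the loss.

For every number field $K\subset\R$, we construct a bipartite graph $F$ and a
rational number $c$ with the following properties. For every non-bipartite
graph $H$, the maximum asymptotic induced density of $F$ in $H$-free graphs is
$c$, and the only extremal limit is a blow-up of a finite graph with rational
part sizes. The upper bound $c$ has a certificate of some size with entries in
a field $L\subseteq\R$ if and only if $K\subseteq L$. The real algebraic
numbers are therefore the smallest field over which a certificate checker loses
nothing.

The graphs $F$ are very large. For linear combinations of densities, we also
give an explicit rational inequality on eight vertices that has a real
certificate and no rational certificate of any size.
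\end{abstract}

\section{Introduction}

How often can a graph $F$ occur in a large graph that avoids another graph $H$?
Let $\mathrm{ex}(n,F;H)$ be the largest number of vertex sets inducing $F$ in
an $n$-vertex graph that is \emph{$H$-free}, that is, has no subgraph
isomorphic to $H$. The asymptotic answer is the \emph{Tur\'an density}
\[
  \pi(F;H):=\lim_{n\to\infty}\mathrm{ex}(n,F;H)\Big/\binom{n}{|V(F)|}.
\]
Two familiar values are $\pi(K_2;K_3)=1/2$, from Mantel's theorem, and
$\pi(C_5;K_3)=24/625$, from the Erd\H{o}s pentagon
theorem~\cite{grzesik,pentagon}.

Razborov's flag algebras~\cite{razborov} prove an upper bound $c$ by writing
the difference between $c$ and the density of $F$ as a sum of averaged positive
semidefinite quadratic forms and a non-negative remainder. Such a
\emph{certificate} is checked by comparing coefficients on the $H$-free graphs
with some number $N$ of vertices, the \emph{host size}. Jeong, Park, Hyun, Oum,
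and Yang~\cite{lean} formalized the method in Lean and built a tactic that
checks certificates for one target $F$ and one forbidden graph $H$. Their
library allows real matrices. Their tactic reads rational matrices and verifies
them by a rational $LDL^\top$ factorization.

Does the restriction to rational matrices matter? Two cases are easy. A
rational bound $c>\pi(F;H)$ needs no matrices at all once $N$ is large, by the
definition of the limit. An irrational density cannot be reached with rational
matrices, because the best bound they give is a maximum of finitely many
rationals. The remaining case is a sharp rational bound, as in the two theorems
above. Here one might hope that a real certificate can always be replaced by a
rational one, perhaps at a larger host size, at least when the extremal
construction is itself rational.

\paragraph{The field of a certificate.}
Our main result shows that this hope fails, and that any real number field can
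be the one required.

\begin{theorem}\label{thm:main}
For every number field $K\subset\R$, there are a bipartite graph $F$ and a
rational number $c$ such that the following hold for every non-bipartite graph
$H$.
\begin{enumerate}
\item[(a)] $\pi(F;H)=c$. The extremal limit is unique, and it is a blow-up of a
finite bipartite graph with rational part sizes.
\item[(b)] For every subfield $L\subseteq\R$, the bound $\pi(F;H)\le c$ has a
certificate over $L$, at some host size, if and only if $K\subseteq L$.
\end{enumerate}
\end{theorem}

For instance, take $K=\Q(\sqrt2)$ and $H=K_3$. We obtain a statement of the
same form as the pentagon bound that the flag algebra method proves exactly,
and that the tactic of~\cite{lean} cannot prove from any certificate. The
theorem also determines how far the arithmetic would have to be extended.

\begin{corollary}\label{cor:field}
Let $H$ be non-bipartite and let $L\subseteq\R$ be a field. The following are
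equivalent: every rational bound $\pi(F;H)\le c$ with a certificate over $\R$
has one over $L$; and $L$ contains every real algebraic number.
\end{corollary}

\paragraph{From polynomials to a single graph.}
A polynomial is a \emph{sum of squares over $L$} if it equals $\sum_i d_ig_i^2$,
where the $g_i$ have coefficients in $L$ and the $d_i$ are non-negative
elements of $L$. Equivalently, it has a positive semidefinite Gram matrix with
entries in $L$. Scheiderer~\cite{scheiderer} found rational forms that are sums
of squares over $\R$ but not over $\Q$. We first show that the field can be
prescribed exactly.

\begin{theorem}\label{thm:form}
For every number field $K\subset\R$, there is a non-constant rational form $q$
in four variables that is a sum of squares over a subfield $L\subseteq\R$ if
and only if $K\subseteq L$.
\end{theorem}

The main difficulty is to express $q$ through the density of one graph, which
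has no coefficients to adjust, while keeping a real certificate. The next
theorem does this for every non-negative form.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $q$ be a non-constant, non-negative rational form. There are a bipartite
graph $F$ and a rational number $c$ such that, for every non-bipartite graph
$H$, statement (a) of Theorem~\ref{thm:main} holds, and the bound
$\pi(F;H)\le c$ has a certificate over a subfield $L\subseteq\R$ if and only if
$q$ is a sum of squares over $L$.
\end{theorem}

\paragraph{Contributions.}
The paper provides the following.
\begin{itemize}
\item Sharp rational Tur\'an bounds, with one target and one forbidden graph,
whose certificates require a prescribed real number field at every host size.
\item Rational forms whose positive semidefinite Gram matrices require a
prescribed real number field.
\item An explicit eight-vertex linear inequality that separates real from
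rational certificates.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:obstruction}
gives the obstruction and the eight-vertex example, and
Section~\ref{sec:forms} proves Theorem~\ref{thm:form}.
Sections~\ref{sec:orbit} and~\ref{sec:graph} prove Theorem~\ref{thm:transfer}
and deduce the main results. Sections~\ref{sec:open}--\ref{sec:conclusion}
contain open questions, related work, and a conclusion.

\section{Background: Flag Algebras and Certificates}\label{sec:background}

\paragraph{Notation.}
A \emph{form} is a homogeneous polynomial. We write $\Delta_V$ for the simplex
of probability vectors on a finite set $V$. The letter $L$ always denotes a
subfield of $\R$.

\subsection{Flags and Tests}

A \emph{flag type} $\sigma$ is a graph on $[k]$, and a \emph{$\sigma$-flag} is
a graph with $k$ labeled \emph{roots} inducing $\sigma$. As in~\cite{lean}, we
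work in the flag algebra $\A^\sigma$ of all graphs. Let $\A^\sigma_L$ be the
$L$-span of the flags, let $X_\sigma$ be the compact space of positive
homomorphisms, and let $\down{\cdot}_\sigma:\A^\sigma\to\A^\emptyset$ be the
downward operator. Elements of $\A^\sigma$ are continuous functions on
$X_\sigma$. Every sequence of $\sigma$-flags of growing size has a subsequence
whose densities converge to a point of $X_\sigma$, and the downward operator
preserves non-negativity~\cite[Section~3]{razborov}.

It is convenient to describe elements by sampling. A \emph{test} is a real
function $\Phi$ on the graphs with vertex set $[k+m]$ that induce $\sigma$ on
$[k]$. It defines the element $\sum_G\mathbb{E}[\Phi(G)]\,[G]$, where $G$
ranges over the flags of size $k+m$ and the unlabeled vertices of $G$ are
ordered at random. Every element arises in this way. If $\Phi$ is an indicator,
we call the element the \emph{probability} of the event. Multiplication
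evaluates two tests on disjoint sets of unlabeled vertices. The downward
operator unlabels the roots and extends the test by zero to graphs that do not
induce $\sigma$ on $[k]$.

Write $f\preceq g$ if $g-f$ is a non-negative rational combination of flags. A
pointwise inequality between rational tests gives such a relation, and
relations between elements $\succeq0$ can be multiplied.

\subsection{Certificates over a Field}

\begin{definition}
Let $f\in\A^\emptyset_\Q$. A \emph{certificate over $L$} for $0\le_H f$
consists of a host size $N$ and finitely many \emph{blocks}
$(\sigma_t,v_t,M_t)$, where $v_t$ is a vector of $\sigma_t$-flags and $M_t$ is
a positive semidefinite matrix with entries in $L$, such that
\[
  f-\sum_t\down{v_t^\top M_tv_t}_{\sigma_t}
\]
has an expansion at size $N$ in which every $H$-free graph has a non-negative
coefficient. A certificate for $\pi(F;H)\le c$ is one for
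$0\le_H c\cdot\one-[F]$.
\end{definition}

This is the notion of~\cite[Section~5.1]{lean}, with no limit on $N$ or on the
blocks. Flags containing $H$ may be discarded, since they affect no $H$-free
coefficient.

By $LDL^\top$ factorization, each block contributes a sum of terms
$d\down{g^2}_\tau$ with $g\in\A^\tau_L$ and $0\le d\in L$. Let $\mathcal C_L$
be the set of all finite sums of such terms. Its rational elements have
certificates over $L$ for every $H$. We also use the cone
\[
  \M^\sigma_L:=\Bigl\{\sum_i d_i[G_i]g_i^2 \Bigm|
  0\le d_i\in L,\ G_i\text{ a $\sigma$-flag},\ g_i\in\A^\sigma_L\Bigr\},
\]
which is closed under sums and products. The following facts are standard.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] The downward operator maps $\M^\sigma_L$ into $\mathcal C_L$.
\item[(b)] If $E\in\A^\sigma_\Q$, then
$\down{\one}_\sigma\down{E^2}_\sigma-\down{E}_\sigma^2\in\mathcal C_\Q$.
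\item[(c)] If $g\in\A^\sigma_L$ is strictly positive on $X_\sigma$, then
$g\in\M^\sigma_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Label the remaining vertices of a flag $G$ to obtain a type $\tau$, and let
$g'$ be the test of $g$, ignoring the new roots. Then $\down{[G]g^2}_\sigma$ is
a positive rational multiple of $\down{g'^2}_\tau$.

(b) Let $\tau$ range over the types on $2k$ labels whose two halves both induce
$\sigma$. Let $E'$ and $E''$ apply the test of $E$ to the two halves. The given
element equals $\frac12\sum_\tau\down{(E'-E'')^2}_\tau$.

(c) The coefficient of a flag $G$ in an expansion of $g$ is the density of $g$
in $G$. If such coefficients were negative for arbitrarily large $G$, a
subsequential limit $\chi$ would satisfy $\chi(g)\le0$.
\end{proof}

\section{What a Certificate Reveals}\label{sec:obstruction}

Raising the host size allows squares of higher degree. Near a zero, however,
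only their lowest-order terms matter. This gives an obstruction that does not
depend on the host size.

For a graph $T$ and $x\in\Delta_{V(T)}$, let $\phi_x\in X_\emptyset$ be the
limit of the blow-ups of $T$ in which each vertex $v$ becomes an independent
set of relative size $x_v$. A test is evaluated under $\phi_x$ by placing its
vertices independently according to $x$, so its value is a polynomial in $x$.
Call a map between the vertex sets of two graphs \emph{faithful} if it
preserves both adjacency and non-adjacency. It need not be injective.

\begin{lemma}[Leading form]\label{lem:leading}
Suppose that all blow-ups of $T$ are $H$-free. Let $u\mapsto x(u)$ be a
rational affine map that sends a neighborhood of $0\in\R^r$ into
$\Delta_{V(T)}$. If $0\le_H f$ has a certificate over $L$ and the polynomial
$\phi_{x(u)}(f)$ is nonzero, then its nonzero homogeneous part of lowest degree
is a sum of squares over $L$.
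\end{lemma}

\begin{proof}
Let $\tau$ have $k$ labels and let $g\in\A^\tau_L$. Conditioning on the classes
of the roots gives
\[
  \phi_x\bigl(\down{g^2}_\tau\bigr)
  =\sum_\psi x_{\psi(1)}\cdots x_{\psi(k)}\,g_\psi(x)^2,
\]
where $\psi$ ranges over the faithful maps from $\tau$ to $T$ and
$g_\psi\in L[x]$. For a graph $G$, the polynomial $\phi_x([G])$ has
non-negative rational coefficients, and it is zero if $G$ contains $H$.

Each coordinate of $x(u)$ is affine and non-negative near $0$, so it is either
identically zero or positive at $0$. A certificate therefore gives a polynomial
identity $\phi_{x(u)}(f)=\sum_i m_i(u)g_i(u)^2$ with $m_i,g_i\in L[u]$,
$m_i(0)>0$, and $g_i\ne0$. Let $s$ be the least degree of a term of any $g_i$,
and let $\hat g_i$ be the part of $g_i$ of degree $s$. The form
$\sum_i m_i(0)\hat g_i^2$ is nonzero, so it is the lowest part of the sum.
\end{proof}

If the objective may be a linear combination of graphs, the lemma already gives
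a small separation.

\begin{example}[Eight vertices]\label{ex:eight}
Scheiderer~\cite{scheiderer} proved that
\[
  q(x,y,z)=x^4+xy^3+y^4-3x^2yz-4xy^2z+2x^2z^2+xz^3+yz^3+z^4
\]
is a sum of squares over $\R$ but not over $\Q$. Let $\sigma=K_4$, and let
$d_i\in\A^\sigma$ be the probability that an unlabeled vertex has exactly $i$
neighbors among the roots. Put
\[
  f:=\down{q(d_0-\tfrac14,\ d_1-\tfrac14,\ d_2-\tfrac14)}_\sigma .
\]
Then $0\le_{K_5}f$ has a real certificate with one block at host size eight.

Let $T$ consist of $K_4$ and three independent vertices with $0$, $1$, and $2$
neighbors in it. Give these three vertices the weights $\frac14+u_i$ for
$i=0,1,2$, and divide the rest equally over the clique. Since $T$ contains only
one $K_4$,
\[
  \phi_{x(u)}(f)=24\Bigl(\frac1{16}-\frac{u_0+u_1+u_2}{4}\Bigr)^4q(u).
\]
By Lemma~\ref{lem:leading}, there is no rational certificate at any host size.
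\end{example}

\section{Forms That Determine a Number Field}\label{sec:forms}

We couple two rational polynomials whose minima are reciprocal. Any
decomposition into squares then reveals these minima through a case of equality
in the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:minimum}
Let $K\subset\R$ be a number field and let $\beta\in K$. There is
$p_\beta\in\Q[x]$ with minimum $\beta$ on $\R$ such that $p_\beta-\beta$ is a
sum of squares over $K$.
\end{lemma}

\begin{proof}
Write $K=\Q(\theta)$, and choose rationals $a<\theta<b$ such that $[a,b]$
contains no other conjugate of $\theta$. Then $\alpha=(\theta-a)/(b-\theta)$
generates $K$ and is its own only positive conjugate. If $m$ is its minimal
polynomial, then $\mu(x)=m(x^2)$ is squarefree and equals
$(x^2-\alpha)\nu(x)$, where $\nu\in K[x]$ has no real root.

Choose $r\in\Q[x]$ with $r(\pm\sqrt\alpha)=\beta$. Since $\mu'$ is invertible
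modulo $\mu$, we may add a multiple of $\mu$ to $r$ so that $\mu$ divides $r'$.
Then $r-\beta=(x^2-\alpha)^2s$ with $s\in K[x]$. Set
$p_\beta=r+C(1+x^2)^j\mu^2$, so that
\[
  p_\beta-\beta=(x^2-\alpha)^2\bigl(s+C(1+x^2)^j\nu^2\bigr).
\]
The last factor is strictly positive on $\R$ if first $j$ and then $C$ are
large integers. Let its degree be $2k$. It stays non-negative after subtracting
a small positive multiple of $\sum_{i\le k}x^{2i}$, so it has a positive
definite real Gram matrix. Its Gram matrices form an affine space defined over
$K$, in which the $K$-points are dense. One of these points is positive
definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
Write $K=\Q(\alpha)$ with $\alpha>0$, and define the rational polynomial
\[
  f(x,y,s):=s^2p_\alpha(x)-2s+p_{1/\alpha}(y).
\]
It is a sum of squares over $K$, because
\[
  f=s^2\bigl(p_\alpha(x)-\alpha\bigr)+\bigl(p_{1/\alpha}(y)-1/\alpha\bigr)
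    +\alpha(s-1/\alpha)^2 .
\]

Conversely, let $f=\sum_i d_if_i^2$ over $L$, with all $d_i>0$. Leading terms
of squares cannot cancel, so $f_i=sa_i-b_i$ with $a_i,b_i\in L[x,y]$. In the
inner product $\langle a,b\rangle=\sum_i d_ia_ib_i$, comparing powers of $s$
gives
\[
  \|a\|^2=p_\alpha(x),\qquad \|b\|^2=p_{1/\alpha}(y),\qquad
  \langle a,b\rangle=1 .
\]
Again by non-cancellation, $a$ depends only on $x$ and $b$ only on $y$.

The affine hull of $\{a(x)\mid x\in\R\}$ is $a(0)$ plus the span of the other
coefficient vectors of $a$. Both this space and the inner product are defined
over $L$, so its squared distance $\varrho$ from the origin lies in $L$.
Clearly $\varrho\le\min p_\alpha=\alpha$. Let $y_0$ minimize $p_{1/\alpha}$.
Every point of the hull has inner product $1$ with $b(y_0)$, whose squared norm
is $1/\alpha$. Cauchy--Schwarz gives $\varrho\ge\alpha$. Hence
$\alpha=\varrho\in L$.

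Finally, let $q$ be the homogenization of $f$. It is a sum of squares over the
same fields as $f$.
\end{proof}

\begin{example}[The field $\Q(\sqrt2)$]
Let $p(x)=(x^4-2)^2+(6x^2-x^6)/4$. Then
\[
  p(x)-\sqrt2=(x^2-\sqrt2)^2
  \bigl(x^4+(2\sqrt2-\tfrac14)x^2+2-\tfrac12\sqrt2\bigr).
\]
Thus $s^2p(x)-2s+p(y)/2$ is a sum of squares over $L$ exactly when
$\sqrt2\in L$.
\end{example}

\section{From a Form to One Orbit of Monomials}\label{sec:orbit}

The density of our target graph in a blow-up will be a sum of monomials that
are all equivalent under a permutation group. This section shows that such a
sum can have any prescribed non-negative form as a degenerate part of its
maximum.

\begin{proposition}\label{prop:orbit}
Let $q$ be a nonzero, non-negative rational form of degree $\delta\ge2$ in $r$
variables. There is a form $P$ of degree $d\ge3$ in variables $(y_j)_{j\in J}$,
with coefficients in $\{0,1\}$, that has the following properties. Let $\Gamma$
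be the group of permutations of $J$ preserving $P$, and let
$\lambda=\max_{\Delta_J}P$.
\begin{enumerate}
\item[(i)] $\Gamma$ is transitive on the monomials of $P$.
\item[(ii)] The maximizers of $P$ on $\Delta_J$ are rational and form one
$\Gamma$-orbit.
\end{enumerate}
Moreover, for each maximizer $y^*$, with support $S$:
\begin{enumerate}
\item[(iii)] No variable outside $S$ has exponent one in a monomial of $P$, and
$\partial_j\partial_{j'}P(y^*)>0$ for all $j,j'\in S$, including $j=j'$.
\item[(iv)] On $\R^S$, with $Y=\sum_{j\in S}y_j$, we have
\begin{equation}\label{eq:local}
  \lambda Y^d-P=\rho_0\,q(u)+\sum_{i=1}^r\rho_iu_i^{\delta+2}
  +\sum_k\rho'_kv_k^2 .
\end{equation}
Here $\rho_i,\rho'_k$ are rational forms positive at $y^*$, and $u_i,v_k$ are
rational linear forms vanishing at $y^*$. On the common kernel of the $v_k$,
the forms $Y,u_1,\dots,u_r$ are linear coordinates.
\end{enumerate}
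\end{proposition}

\subsection{Two Elementary Lemmas}

For $z\in\R^m$, let $\bar z$ be the mean of its coordinates. For a list
$\alpha$ of exponents, padded with zeros to length $m$, let $\av_\alpha(z)$ be
the average of $z^\alpha$ over all permutations of the coordinates. In such a
list, $1^a$ stands for $a$ ones, and $|\alpha|$ is the sum of the entries.

\begin{lemma}\label{lem:means}
Let $m\ge100$ and $z\in\R^m_{\ge0}$.
\begin{enumerate}
\item[(a)] If $\alpha=(1^a)$ with $0\le a\le m$, or $\alpha=(3^{m-1})$, then
$\av_\alpha(z)\le\bar z^{|\alpha|}$.
\item[(b)] If $\alpha=(3^{m-3},2^3)$, or $\alpha=(2,1^{a-2})$ with
$a\le m<a(a-1)/3$, then for some $\varepsilon>0$ independent of $z$,
\[
  \av_\alpha(z)\le\bar z^{|\alpha|}
  -\varepsilon\,\bar z^{|\alpha|-2}\sum_k(z_k-\bar z)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\bar z=1$. The first case of (a) is Maclaurin's inequality. For the
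second, take a maximizer. The sum of the terms $N_i=\prod_{j\ne i}z_j^3$ is at
least $m$, while $N_i\le(m/(m-1))^{3(m-1)}<25$. Thus each share
$s_i=N_i/\sum_jN_j$ is below $1/4$, and in particular no coordinate vanishes.
The Lagrange condition makes $z_i$ proportional to $1-s_i$, and $s_i$ is
proportional to $z_i^{-3}$. Hence $s_i(1-s_i)^3$ is independent of $i$. This
function is strictly increasing on $[0,1/4]$, so all $z_i$ are equal.

For (b), we use a smoothing argument of Bollob\'as~\cite{bollobas}: a linear
combination of the elementary symmetric polynomials $e_j$ has a maximizer whose
nonzero coordinates are equal. Indeed, take a maximizer of smallest support. As
a function of two of its nonzero coordinates with fixed sum, the objective is
affine in their product. The slope is positive by minimality, so the two
coordinates are equal.

Now $\sum_k(z_k-1)^2=m^2-m-2e_2$, and $\av_{(3^{m-3},2^3)}\le e_m$ by
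Maclaurin's inequality. Also $\av_{(2,1^{a-2})}$ is proportional to
$me_{a-1}-ae_a$. It therefore suffices to show that $e_m$ and
$\av_{(2,1^{a-2})}$ are below $1$ at every point with $k<m$ equal nonzero
coordinates. This is clear for $e_m$. The other polynomial is proportional
there to $\varphi(k)=k(k-1)\cdots(k-a+2)/k^a$, which vanishes for $k<a-1$. For
$a\le k\le m$, the inequality $\varphi(k)>\varphi(k-1)$ amounts to
$(1-1/k)^a>1-(a-1)/k$. It holds because
\[
  \Bigl(1-\frac1k\Bigr)^a
  \ge1-\frac ak+\binom a2\frac1{k^2}-\binom a3\frac1{k^3}
  \ge1-\frac ak+\frac{a(a-1)}{3k^2}>1-\frac{a-1}k . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $g$ be a rational form vanishing on a rational linear subspace
$\mathcal V$. Suppose that
$g\ge\varepsilon\operatorname{dist}(\cdot,\mathcal V)^2$, with $\varepsilon>0$,
in a neighborhood of a rational point $a\in\mathcal V$ of the simplex. Then
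$g=\sum_k\rho_kv_k^2$, where the $\rho_k$ are rational forms positive at $a$
and the $v_k$ are rational linear forms with common kernel $\mathcal V$.
\end{lemma}

\begin{proof}
Let $(l_i)$ be a rational basis of the linear forms vanishing on $\mathcal V$.
The points of $\mathcal V$ near $a$ are local minima of $g$, so its gradient
vanishes on $\mathcal V$. Hence $g=\sum_{i,j}A_{ij}l_il_j$ for a symmetric
matrix $A$ of rational forms. The growth condition makes $A(a)$ positive
definite, and a rational change of basis makes it diagonal. Let $\eta$ be a
rational form of degree $\deg g-2$ with a small positive value at $a$. For
$i<j$, substitute
\[
  2A_{ij}l_il_j=(\eta+\tfrac12A_{ij})(l_i+l_j)^2
  +(\eta-\tfrac12A_{ij})(l_i-l_j)^2-2\eta(l_i^2+l_j^2). \qedhere
\]
\end{proof}

The lemma applies to the gap in the weighted AM--GM inequality
\begin{equation}\label{eq:amgm}
  \prod_it_i^{a_i}\le\prod_i(a_i/D)^{a_i}\cdot\Bigl(\sum_it_i\Bigr)^D,
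  \qquad D=\sum_ia_i,
\end{equation}
for positive integers $a_i$. Here $\mathcal V$ is the line through $(a_i)$, and
the growth condition holds because $\sum_ia_i\log t_i$ has a negative definite
Hessian.

\subsection{Equalizing the Exponents}

Fix an integer $m\ge\max\{100,\delta+2,4(r+1)^2\}$. In variables
$t_0,\dots,t_r$, put $\Sigma=\sum_jt_j$ and $u_i=t_i-t_0$, and define
\[
  p(t):=C\Sigma^m-\Sigma^{m-\delta}q(u)
        -\Sigma^{m-\delta-2}\sum_{i=1}^ru_i^{\delta+2}.
\]
Choose the integer $C$ so large that every monomial of degree $m$ has a
positive coefficient.

Replace each $t_j$ by a group $x_j\in\R^m$ of new variables, as follows. In
each monomial $t^a$, select one index $j$ with $a_j$ maximal and replace
$t_j^{a_j}$ by $\av_{(2,1^{a_j-2})}(x_j)$. Replace every other $t_i^{a_i}$ by
$\av_{(1^{a_i})}(x_i)$. Call the result $\tilde p(x)$. All its monomials have
the same list of nonzero exponents, namely $(2,1^{m-2})$.

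Since $a_j\ge m/(r+1)$, we have $m<a_j(a_j-1)/3$. Applying
Lemma~\ref{lem:means} to every term, and keeping the deficit from the terms
$t_j^m$, gives for some $\varepsilon>0$ and all $x\ge0$
\begin{equation}\label{eq:ptilde}
  \tilde p(x)\le p(\bar x_0,\dots,\bar x_r)
  -\varepsilon\sum_j\bar x_j^{m-2}\sum_k(x_{jk}-\bar x_j)^2 .
\end{equation}
Equality holds when every group is constant. The terms $t_j^m$ and
$t_j^{m-1}t_i$ also show that each product of two $x$-variables, equal or not,
divides a monomial of $\tilde p$.

\subsection{Removing the Coefficients}

The monomials of $\tilde p$ are equivalent under permutations, but those
permutations need not preserve $\tilde p$. We add variables that make the whole
polynomial symmetric and force each maximizer to select one permuted copy of
$\tilde p$.

Choose positive integers $N_0$ and $R$ so that the coefficients of
$N_0\tilde p$ are integers at most $R$. Let $I$ be the set of pairs consisting
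of a monomial in $x$ with exponents $(2,1^{m-2})$ and an element of $[R]$.
Write $\mu_i(x)$ for the monomial in $i\in I$. The group $\Lambda$ of
independent permutations of the $x$-variables and of $[R]$ is transitive on
$I$. Choose $I_0\subseteq I$ with $\sum_{i\in I_0}\mu_i=N_0\tilde p$. Let
$\Omega$ be the set of distinct images of $I_0$ under $\Lambda$, and put
$\Omega_i=\{I'\in\Omega\mid i\in I'\}$.

We introduce one \emph{slot} $*$ and, for each $i\in I$, a group of $m$ slots.
The possible \emph{values} of $*$ are the subsets of $\Omega$ of odd size.
Those of a slot in group $i$ are the subsets of $\Omega_i$ of even size. There
is a variable $z_{s,A}$ for each slot $s$ and each of its values $A$.

An \emph{assignment} $\mathbf A=(A_s)$ gives every slot a value. Its
\emph{sum} is the symmetric difference of these values, an odd and therefore
nonempty subset of $\Omega$. The assignment \emph{admits} $i$ if its sum is
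contained in $\Omega_i$. Thus the set $I(\mathbf A)$ of admitted indices is the
intersection of the members of the sum.

A \emph{scheme} $(i,\nu)$ consists of $i\in I$ and an exponent $\nu_s$ for each
slot. We require $\nu_*=2$, a permutation of $(3^{m-1},0)$ on group $i$, and a
permutation of $(3^{m-3},2^3)$ on every other group. So every group has total
degree $3m-3$, and exactly one slot is \emph{omitted}. Let $P$ be the sum of
the distinct monomials
\begin{equation}\label{eq:monomial}
  \mu_i(x)\prod_sz_{s,A_s}^{\nu_s},
  \qquad (i,\nu)\text{ a scheme},\quad\mathbf A\text{ admitting }i .
\end{equation}
The variables $y_j$ of Proposition~\ref{prop:orbit} are the $x$- and
$z$-variables together. A monomial determines its scheme and all values except
that of the omitted slot. The latter value is a subset of $\Omega_i$, so it has
no effect on whether $i$ is admitted.

\subsection{Symmetries and Maximizers}

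\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
\emph{Symmetries.} The form $P$ is preserved by the natural action of $\Lambda$
and by permutations of the slots within a group. Together these are transitive
on schemes. If two assignments $\mathbf A,\mathbf A'$ have the same sum, then
the \emph{translation}
$z_{s,A}\mapsto z_{s,A\triangle A_s\triangle A'_s}$ preserves all sums, and
hence $P$. If both assignments admit $i$, their sums differ by an even subset
of $\Omega_i$. For a scheme $(i,\nu)$, we can therefore make the sums equal by
changing the value of the omitted slot. A translation then carries one monomial
to the other. This proves (i).

\emph{One assignment.} For $I'\subseteq I$, define a form with one variable
$z_s$ per slot by
\[
  P_{I'}(x,z):=\kappa z_*^2\sum_{i\in I'}\mu_i(x)\,\av_{(3^{m-1})}(z_i)
  \prod_{i'\in I\setminus\{i\}}\av_{(3^{m-3},2^3)}(z_{i'}),
\]
where $z_i\in\R^m$ is group $i$ and $\kappa=m\binom m3^{|I|-1}$. Setting
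$z_{s,A}=0$ for all $A\ne A_s$ turns $P$ into $P_{I(\mathbf A)}$.

Put $Z=\kappa N_0z_*^2\prod_i\bar z_i^{3m-3}$ and $t_j=\bar x_j$, and let $Y$
be the sum of all variables of $P_{I_0}$. On the non-negative orthant,
Lemma~\ref{lem:means}, \eqref{eq:ptilde}, and~\eqref{eq:amgm} give
\begin{equation}\label{eq:chain}
  P_{I_0}\le Z\,p(t)\le CZ\Sigma^m\le\lambda Y^d,
\end{equation}
where $\lambda>0$ is the rational constant supplied by~\eqref{eq:amgm} for the
masses $m\Sigma$, $z_*$, and $m\bar z_i$.

Suppose that equality holds throughout and $Y=1$. The last inequality fixes the
masses at positive rational values. The middle one forces $u=0$. The first then
makes every group $x_j$ constant, by~\eqref{eq:ptilde}, and hence positive. It
also makes every group $z_{i'}$ constant, by Lemma~\ref{lem:means}(b) applied
to a term $i\in I_0\setminus\{i'\}$. So $P_{I_0}$ has maximum $\lambda$ on its
simplex, attained at a unique point, which is rational and positive. The same
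holds for each $I'\in\Omega$. For a proper subset of such an $I'$, the maximum
is consequently below $\lambda$.

\emph{All assignments.} Take any point of $\Delta_J$, and put
$z_s=\sum_Az_{s,A}$. Choose the values $A_s$ independently with probabilities
$z_{s,A}/z_s$, and arbitrarily if $z_s=0$. For $\nu_s\ge1$ we have
$z_{s,A}^{\nu_s}\le z_s^{\nu_s}\Pr[A_s=A]$. Hence
\[
  P\le\mathbb E\bigl[P_{I(\mathbf A)}(x,z)\bigr]\le\lambda .
\]
If equality holds, then $(x,z)$ is positive and $I(\mathbf A)\in\Omega$ almost
surely. Every slot has exponent at least two in some admitted scheme, so
equality also forces each $A_s$ to be deterministic. The members of $\Omega$
have equal size, so $I(\mathbf A)\in\Omega$ exactly when the sum of $\mathbf A$
is a singleton. Such assignments exist: give $*$ the value $\{I_0\}$ and every
other slot the empty set. They form one orbit under $\Lambda$ and the
translations, and each supports exactly one maximizer. This proves (ii).

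\emph{Local structure.} By symmetry, assume that $I(\mathbf A)=I_0$. Only
$z$-variables lie outside $S$, and their exponents are $0$, $2$, or $3$. Every
product of two variables in $S$ divides a monomial of $P_{I_0}$, by the
corresponding property of $\tilde p$ and the freedom in choosing the omitted
slot. This proves (iii).

For (iv), add the three gaps in~\eqref{eq:chain}. The middle gap is
\[
  Z\Sigma^{m-\delta}q(u)+Z\Sigma^{m-\delta-2}\sum_iu_i^{\delta+2}.
\]
The first gap vanishes on the subspace where all groups are constant. Near
$y^*$ it grows quadratically away from that subspace, by~\eqref{eq:ptilde} and
Lemma~\ref{lem:means}(b). Apply Lemma~\ref{lem:quadratic} to it and to the last
gap. On the common kernel of the resulting linear forms, all groups are
constant and the masses have their optimal ratios. This kernel is parametrized
by $t_0,\dots,t_r$, or equivalently by $Y,u_1,\dots,u_r$.
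\end{proof}

\section{The Target Graph and Its Certificate}\label{sec:graph}

Fix $P$ as in Proposition~\ref{prop:orbit}. We build the target around a graph
$B$ that has the symmetries of $P$. Labeling a copy of $B$ colors all other
vertices by their adjacencies to the roots. We prove and certify an inequality
in this colored setting, and then average out the labels.

\subsection{Certifying an Element with Zeros}

Lemma~\ref{lem:basic}(c) handles strictly positive elements. To allow zeros, we
adapt local--global arguments from real algebra. The second half of the next
proof is a form of Schweighofer's criterion~\cite{schweighofer}.

\begin{lemma}\label{lem:zeros}
Let $g\in\A^\sigma_L$ be non-negative on $X_\sigma$, with zero set $Z$. Let
$\ell\in\A^\sigma_\Q$ take finitely many values on $Z$, all rational. Suppose
that for each of these values $\theta$ there is an identity
$g=\sum_i\rho_ib_i$ such that
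\begin{itemize}
\item each $b_i$ lies in $\M^\sigma_L$;
\item each $\rho_i\in\A^\sigma_L$ is positive on
$Z_\theta=\{\chi\in Z\mid\chi(\ell)=\theta\}$;
\item a power of $\ell-\theta$ lies in the ideal of $\A^\sigma_L$ generated by
the $b_i$.
\end{itemize}
Then $g\in\M^\sigma_L$.
\end{lemma}

\begin{proof}
We first merge the identities. Put $\Theta=\prod_\theta(\ell-\theta)$, and let
$R\ge1$ be an exponent that works in the third condition for every $\theta$.
For a fixed $\theta$, the element $\Theta^{2R}$ is a combination of the $b_i$
with coefficients divisible by $\Theta^R$. Hence $g-\Theta^{2R}$ is a
combination of them with coefficients positive on $Z_\theta$. Adding a large
rational multiple of $(\ell-\theta)^{4R}$ makes each coefficient positive on
all of the compact set $Z$. We obtain
\[
  g-\Theta^{2R}\equiv\sum_i\rho_i^\theta b_i^\theta
  \pmod{(\ell-\theta)^{4R}} .
\]
By the Chinese remainder theorem, there is a rational polynomial $\eta_\theta$
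in $\ell$ that is $1$ modulo $(\ell-\theta)^{4R}$ and $0$ modulo the other such
powers. These powers are pairwise comaximal, so for some $f\in\A^\sigma_L$,
\[
  g=(1+f\Theta^{2R})\,\Theta^{2R}
    +\sum_{\theta,i}\rho_i^\theta\,(\eta_\theta^2b_i^\theta).
\]
This is a single identity $g=\sum_i\rho_ib_i$ with $b_i\in\M^\sigma_L$ and
$\rho_i>0$ on $Z$.

Rescale so that $b=\sum_ib_i\le\frac12$ on $X_\sigma$. By compactness, some
integer $M\ge1$ satisfies $\rho_i+Mg>0$ on $X_\sigma$ for all $i$. Define
\[
  \tilde\rho_i:=(1-b)^M\rho_i+g\sum_{j=0}^{M-1}(1-b)^j .
\]
Then $\sum_i\tilde\rho_ib_i=g$, and $\tilde\rho_i\ge(1-b)^M(\rho_i+Mg)>0$ on
$X_\sigma$. Lemma~\ref{lem:basic}(c) finishes the proof.
\end{proof}

\subsection{The Construction}

The graph $B$ has a vertex for each $j\in J$ and for each monomial $y^a$ of
$P$. Join $y^a$ to $j$ by $a_j$ internally disjoint paths of length three, and
attach $d$ new six-cycles at each $j$. Then $B$ is bipartite, has minimum
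degree two, and has no four-cycle. In particular, distinct vertices have
distinct neighborhoods. The set $J$ consists of the vertices of degree above
$d$, and the monomials are the vertices of degree $d$. Hence
$\operatorname{Aut}(B)$ induces exactly $\Gamma$ on $J$. Put $n=|V(B)|$ and
$a_B=|\operatorname{Aut}(B)|$.

Let $T$ be $B$ with a leaf attached at each $j\in J$. A faithful map from $B$
to $T$ is injective, since the neighborhoods in $B$ are distinct. It then
avoids the leaves, since $B$ has minimum degree two. Thus
\begin{equation}\label{eq:rigid}
  \text{the faithful maps from $B$ to $T$ are the automorphisms of $B$.}
\end{equation}

For a large integer $k$, put $h=2k+2$ and $D=nh+d$. Choose a monomial $y^a$ of
$P$. The target $F$ is the blow-up of $T$ with $h$ copies of each vertex of $B$
and $a_j$ copies of the leaf at $j$. It is bipartite, and by (i) its
isomorphism type does not depend on the monomial.

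From now on, $x_b$ is the weight of $b\in V(B)$, $y_j$ is the weight of the
leaf at $j$, and $\Pi=\prod_bx_b$. By~\eqref{eq:amgm}, the maximum of $\Pi^hP$
on $\Delta_{V(T)}$ is
\[
  \gamma:=\lambda\,(h/D)^{nh}(d/D)^d ,
\]
and it is attained exactly when
\begin{equation}\label{eq:optimal}
  x_b=h/D\ \text{ for all }b,\qquad
  y=(d/D)\,y^*\ \text{ for a maximizer $y^*$ of $P$.}
\end{equation}

\paragraph{Colors.}
Let $\sigma$ be $B$ with all vertices labeled. An unlabeled vertex of a
$\sigma$-flag has \emph{color} $\omega\in V(T)$ if its set of neighboring roots
is $N_T(\omega)\cap V(B)$. These sets are distinct. A vertex matching none of
them is \emph{uncolored}. A pair of colored vertices is \emph{wrong} if its
adjacency differs from that of its colors in $T$.

In $\A^\sigma$, let $x_b$ and $y_j$ also denote the probabilities of the
colors, and let $\xi$ be the probability of being uncolored. Let
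$w_{\omega\omega'}$ be the probability that an ordered pair has colors
$\omega,\omega'$ and is wrong. A monomial in the colors is the probability that
a list of vertices has prescribed colors. The superscript $\circ$, extended
linearly, adds the requirement that no pair in the list is wrong.

Let $a_Bt$ be the probability that $n$ unlabeled vertices, in order, induce
$B$. Define
\[
  E:=(\Pi^{h-1}P)^\circ,\qquad g:=\gamma-tE,\qquad
  f:=\down{E}_\sigma/a_B .
\]
Each term of $E$ tests whether its vertices extend the roots to a prescribed
labeled copy of $F$. Hence $f=\kappa_F[F]$ for a positive rational $\kappa_F$.
Set $c:=\gamma/\kappa_F$. By~\eqref{eq:rigid} and the $\Gamma$-invariance of
$P$, the blow-ups of $T$ satisfy
\begin{equation}\label{eq:blowup}
  \phi_{x,y}(f)=\Pi^hP(y).
\end{equation}

\subsection{The Rooted Inequality}

Call $\chi\in X_\sigma$ \emph{optimal} if its color densities
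satisfy~\eqref{eq:optimal} and all $w_{\omega\omega'}$ vanish at $\chi$.

\begin{proposition}\label{prop:rooted}
For all sufficiently large $k$, the element $g$ is non-negative on $X_\sigma$
and all its zeros are optimal. Moreover, $g\in\M^\sigma_L$ for every $L$ over
which $q$ is a sum of squares.
\end{proposition}

\begin{proof}
\emph{Step 1: polynomial upper bounds.} Fix a maximizer $y^*$ with support $S$.
Call the vertices of $B$ and the leaves at $S$ the \emph{active} colors. In
this proof, sums over $\omega,\omega'$ range over ordered pairs of active
colors. Put
\[
  \zeta=\xi+\sum_{j\notin S}y_j,\qquad
  w=\sum_{\omega,\omega'}w_{\omega\omega'},\qquad
  \mathcal D=\sum_{\omega,\omega'}w_{\omega\omega'}\,
  \partial_\omega\partial_{\omega'} .
\]
By~\eqref{eq:rigid}, an ordered copy of $B$ has a vertex without an active
color, has a wrong pair, or is colored by an automorphism. A union bound gives
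\[
  t\preceq U:=\Pi+n^2(\zeta+w).
\]
For a monomial $R$ of degree $s$, the element $\mathcal DR$ counts the wrong
ordered active pairs in a list with the prescribed colors. There are at most
$s^2$ such pairs, so $R^\circ\preceq R-\mathcal DR/s^2$. Also
$(RR')^\circ\preceq R^\circ R'^\circ$. Therefore
\[
  E\preceq V:=\Bigl(\Pi^2-\frac{\mathcal D(\Pi^2)}{(2n)^2}\Bigr)^k
  \Bigl(\Pi P-\frac{\mathcal D(\Pi P)}{(n+d)^2}\Bigr),
\]
and both parenthesized factors are $\succeq0$. In particular,
\begin{equation}\label{eq:slack}
  g=(\gamma-UV)+b_0\qquad\text{with }b_0\succeq0 .
\end{equation}

\emph{Step 2: locating possible zeros.} Suppose that for arbitrarily large $k$
there is a non-optimal $\chi_k$ with $\chi_k(g)\le0$. In this step, all
elements are evaluated at $\chi_k$, and $k\to\infty$ with $P$ fixed.

Since $t\le1$, we have $V\ge E\ge\gamma$, and $\gamma^{1/k}\to n^{-2n}$. The
last factor of $V$ is at most $\lambda$. We also have $\Pi\le n^{-n}$ and
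$\partial_b\partial_{b'}\Pi^2\ge\Pi^2$ for $b,b'\in V(B)$. Taking $k$th roots
shows that $x_b\to1/n$ and $w_{bb'}\to0$. Consequently $Y=\sum_{j\in J}y_j$
tends to zero, and $U/\Pi\to1$ for every choice of $y^*$. It follows that
\[
  \gamma\le U\,\Pi^{h-1}P(y)=(1+o(1))\,\Pi^hY^dP(y/Y).
\]
As $\Pi^hY^d\le\gamma/\lambda$, we get $P(y/Y)\to\lambda$. As
$\Pi^h\le n^{-nh}$ and $\gamma n^{nh}\ge\lambda e^{-d}(d/D)^d$, we get
$1/Y=O(h)$. Pass to a subsequence along which $y/Y$ tends to a maximizer $y^*$,
and use this maximizer in Step~1.

Let $y_S$ be $y$ with the coordinates outside $S$ set to zero, and let
$Y'=\sum_{j\notin S}y_j$. Then $Y'/Y\to0$ and $Y'/Y=O(h)\zeta$. Homogeneity and
(iii) give
\[
  \Pi^hP(y_S)\le\gamma(1-\zeta)^D,\qquad
  \frac{P(y)}{P(y_S)}\le1+O\bigl((Y'/Y)^2\bigr)\le1+o(h)\,\zeta .
\]
Define
\[
  c_{\omega\omega'}:=
  \frac{k\,\partial_\omega\partial_{\omega'}\Pi^2}{(2n)^2\Pi^2}
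  +\frac{\partial_\omega\partial_{\omega'}(\Pi P)}{(n+d)^2\Pi P}
  -\frac{n^2}{\Pi}.
\]
Using $\log(1+s)\le s$ in each factor of $UV$, we obtain
\begin{equation}\label{eq:log}
  0\le\log\frac{UV}{\gamma}
  \le-\Bigl(D-o(h)-\frac{n^2}{\Pi}\Bigr)\zeta
     -\sum_{\omega,\omega'}c_{\omega\omega'}w_{\omega\omega'} .
\end{equation}
The term $n^2/\Pi$ is bounded. If both colors lie in $B$, the first term of
$c_{\omega\omega'}$ is at least $k/(2n)^2$. Otherwise the second term is at
least a positive constant times $1/Y$, by homogeneity, (iii), and
$\partial_jP(y^*)=d\lambda$ for $j\in S$. So every $c_{\omega\omega'}$ tends to
infinity.

For large $k$, inequality~\eqref{eq:log} now forces $\zeta=w=0$. Then
$UV=\Pi^hP\ge\gamma$, so $\chi_k$ is optimal, a contradiction. At an optimal
point, $UV=\gamma$ and $g\ge0$ by~\eqref{eq:slack}. This proves the first
assertion. The same estimates show that, for large $k$, the numbers
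$D-n^2/\Pi$ and $c_{\omega\omega'}$ are positive at each
point~\eqref{eq:optimal}. Fix such a $k$.

\emph{Step 3: a local identity.} Assume that $q$ is a sum of squares over $L$,
and fix $y^*$. Treating $x,y,\zeta$, and the $w_{\omega\omega'}$ as independent
variables, write
\[
  \gamma-UV=\bigl(\gamma(1-\zeta)^D-\Pi^hP(y_S)\bigr)+\Psi .
\]
The polynomial $\Psi$ vanishes when $\zeta$, all $w_{\omega\omega'}$, and all
$y_j$ with $j\notin S$ vanish. It is therefore a combination of these variables
with rational polynomial coefficients. At the optimal values for $y^*$, the
coefficients equal the partial derivatives of $\Psi$, which are
\[
  \gamma(D-n^2/\Pi)>0,\qquad\gamma c_{\omega\omega'}>0,\qquad 0,
\]
respectively, the last by (iii). Substitute $\zeta=\xi+\sum_{j\notin S}y_j$.
Then $\Psi$ is a combination of $\xi$, the $w_{\omega\omega'}$, and the $y_j$
with $j\notin S$, and all coefficients are positive at those values.

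Let $Y_S=\sum_{j\in S}y_j$. In $\A^\sigma$ we have $1-\zeta=\sum_bx_b+Y_S$, so
the remaining term equals
\[
  \Bigl(\gamma\bigl(\textstyle\sum_bx_b+Y_S\bigr)^D-\lambda\Pi^hY_S^d\Bigr)
  +\Pi^h\bigl(\lambda Y_S^d-P(y_S)\bigr).
\]
Apply Lemma~\ref{lem:quadratic} to the first summand, which is an AM--GM gap,
and~\eqref{eq:local} to the second. With~\eqref{eq:slack}, this gives
$g=\sum_i\rho_ib_i$, where each $\rho_i$ is positive at the optimal points for
$y^*$, and the $b_i$ are
\[
  b_0,\quad\xi,\quad w_{\omega\omega'},\quad y_j\ (j\notin S),\quad q(u),
  \quad u_i^{\delta+2},\quad v^2 .
\]
Here $v$ ranges over the linear forms from both summands. All these elements
lie in $\M^\sigma_L$.

Finally, choose a rational linear form $\ell$ in $y$ that separates the
finitely many points~\eqref{eq:optimal}, and let $\theta$ be its value for
$y^*$. Subject to $\xi+\sum_bx_b+\sum_jy_j=1$, the linear forms $\xi$, $y_j$
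($j\notin S$), $u_i$, and $v$ have just one common zero, the point for $y^*$.
Thus $\ell-\theta$ is a rational linear combination of them in $\A^\sigma$.
Each has a power among the $b_i$, so a power of $\ell-\theta$ lies in the ideal
of the $b_i$. Lemma~\ref{lem:zeros} gives $g\in\M^\sigma_L$.
\end{proof}

\subsection{Assembling the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Take $k$ as in Proposition~\ref{prop:rooted}. The test of $t$ ignores the
roots, so $\down{tg'}_\sigma=\down{\one}_\sigma\down{g'}_\sigma/a_B$ for every
$g'$. Expanding the right-hand side below therefore verifies
\begin{equation}\label{eq:final}
  \gamma(\gamma-f)=(\gamma-f)^2+\frac{\down{Eg}_\sigma}{a_B}
  +\frac{\down{\one}_\sigma\down{E^2}_\sigma-\down{E}_\sigma^2}{a_B^2}.
\end{equation}
All three terms are non-negative on $X_\emptyset$, so $\pi(F;H)\le c$. The
blow-ups of $T$ are bipartite and hence $H$-free. By~\eqref{eq:blowup}, the
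rational weights~\eqref{eq:optimal} attain $c$.

For uniqueness, consider graphs of growing order whose $F$-density tends to
$c$. Their $B$-density is bounded away from zero, since $B$ is an induced
subgraph of $F$. As $\down{g}_\sigma=\down{\one}_\sigma(\gamma-f)$, the average
density of $g$ over their labeled copies of $B$ tends to zero. In each graph,
label a copy with at most the average value. Every subsequential limit is a
zero of $g$, hence optimal. So the graphs converge to a blow-up of $T$ with
weights~\eqref{eq:optimal}. By (ii), all these weights give the same limit.

If $q$ is a sum of squares over $L$, then $Eg\in\M^\sigma_L$. By
Lemma~\ref{lem:basic} and~\eqref{eq:final}, the element $c\cdot\one-[F]$ lies
in $\mathcal C_L$, which gives a certificate over $L$.

Conversely, suppose that a certificate over $L$ exists. Let $y(u)$ be the point
of the common kernel in (iv) with $Y=1$ and coordinates $u$. Give $T$ the
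weights $x_b=h/D$ and $y=(d/D)y(u)$, which lie in the simplex for small $u$. By
\eqref{eq:blowup} and~\eqref{eq:local}, the lowest part of
$\phi_{x,y}(c\cdot\one-[F])$ is a positive rational multiple of $q(u)$.
Lemma~\ref{lem:leading} shows that $q$ is a sum of squares over $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:field}]
For the theorem, apply Theorem~\ref{thm:transfer} to the form of
Theorem~\ref{thm:form}. For the corollary, if $L$ omits a real algebraic number
$\alpha$, take $K=\Q(\alpha)$. In the other direction, fix the host size and
the flag vectors of a real certificate. The admissible matrices form a nonempty
semialgebraic set defined over $\Q$. By Tarski's transfer principle, it has a
point with real algebraic coordinates.
\end{proof}

\section{Open Questions}\label{sec:open}

\paragraph{How small can the target be?}
Our graphs $F$ are far beyond the reach of computation, and we give no bound on
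the host size of their certificates. Example~\ref{ex:eight} is small, but its
objective is a linear combination of graphs. We do not know whether a single
target on at most eight vertices separates real from rational certificates for
a rational bound.

\paragraph{Does the differential method remove the obstruction?}
Razborov's differential method~\cite[Section~4.3]{razborov} adds relations that
hold only at extremal limits. Lemma~\ref{lem:leading} evaluates a certificate
at nearby non-extremal limits, so it does not cover proofs using those
relations. Whether such proofs can also require a number field remains open
here.

\section{Related Work}\label{sec:related}

\paragraph{Rational sums of squares.}
Sturmfels asked whether a rational polynomial that is a real sum of squares is
also a rational one. This holds when there is a positive definite Gram matrix,
which is the basis of the rounding method of Peyrl and Parrilo~\cite{peyrl}.
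Hillar~\cite{hillar} proved it for unweighted sums of squares over totally real
fields. His theorem is consistent with ours, since our weights need not be
totally positive. Scheiderer~\cite{scheiderer} answered the question negatively
using norm forms, and Laplagne~\cite{laplagne} gave an example that becomes a
sum of squares over a cubic field. These are the closest predecessors of this
paper. To our knowledge, neither the exact prescription of an arbitrary field
nor a separation for flag-algebra certificates was known.

\paragraph{Limits of the flag algebra method.}
Hatami and Norine~\cite{hatami} proved that linear density inequalities are
undecidable and need not have sum-of-squares proofs. Like them, we transfer an
obstruction from polynomials by evaluating on weighted blow-ups. Blekherman,
Raymond, Singh, and Thomas~\cite{brst} found small inequalities without such
proofs, also by examining lowest-order terms. Li and Liu~\cite{liliu} recently
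proved undecidability results for a single forbidden hypergraph. Those works
concern the absence of proofs, whereas the bounds of Theorem~\ref{thm:main} do
have certificates. Irrational numbers already occur in inducibility problems,
as extremal values or part sizes~\cite{frv,sixvertex}. In our examples both are
rational.

\paragraph{Sources of the techniques.}
Hatami, Hirst, and Norine~\cite{hhn} proved that the inducibility of a
sufficiently large balanced blow-up of a graph is attained by blow-ups of that
graph. This suggested the role of $B$. Attaching values to points so that
partial symmetries extend is an idea from work on Hrushovski's
theorem~\cite{hrushovski}, in particular that of Hodkinson and
Otto~\cite{hodkinson}. Our slots are a variant designed to preserve an
optimization problem exactly. Lemma~\ref{lem:zeros} follows the local--global
approach of Scheiderer~\cite{curves} and Schweighofer~\cite{schweighofer}.

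\section{Conclusion}\label{sec:conclusion}

For every non-bipartite forbidden graph, every real number field is the
smallest field over which some sharp rational Tur\'an bound has a flag-algebra
certificate. The field cannot be read off from the density or the extremal part
sizes, and it does not shrink as the host size grows. A checker that is to
accept a certificate for every rational bound that has one must therefore
handle all real algebraic numbers, and these suffice.

\subsection*{Use of AI Assistance}
This paper was written by Claude, an AI system. Its proofs have not been
checked in a proof assistant.

\begin{thebibliography}{99}

\bibitem{brst}
G.~Blekherman, A.~Raymond, M.~Singh, and R.~R. Thomas.
Simple graph density inequalities with no sum of squares proofs.
\emph{Combinatorica}, 40:455--471, 2020.

\bibitem{sixvertex}
L.~Bodn\'ar, J.~Gao, J.~Le\'on, X.~Liu, O.~Pikhurko, and S.~Sun.
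The inducibility of 6-vertex graphs. arXiv:2606.00290, 2026.

\bibitem{bollobas}
B.~Bollob\'as. Relations between sets of complete subgraphs.
In \emph{Proceedings of the Fifth British Combinatorial Conference},
pages 79--84, 1976.

\bibitem{frv}
V.~Falgas-Ravry and E.~R. Vaughan. Tur\'an $H$-densities for 3-graphs.
\emph{Electron. J. Combin.}, 19(3):P40, 2012.

\bibitem{grzesik}
A.~Grzesik. On the maximum number of five-cycles in a triangle-free graph.
\emph{J. Combin. Theory Ser. B}, 102:1061--1066, 2012.

\bibitem{hhn}
H.~Hatami, J.~Hirst, and S.~Norine. The inducibility of blow-up graphs.
\emph{J. Combin. Theory Ser. B}, 109:196--212, 2014.

\bibitem{pentagon}
H.~Hatami, J.~Hladk\'y, D.~Kr\'al', S.~Norine, and A.~Razborov.
On the number of pentagons in triangle-free graphs.
\emph{J. Combin. Theory Ser. A}, 120:722--732, 2013.

\bibitem{hatami}
H.~Hatami and S.~Norine.
Undecidability of linear inequalities in graph homomorphism densities.
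\emph{J. Amer. Math. Soc.}, 24:547--565, 2011.

\bibitem{hillar}
C.~J. Hillar.
Sums of squares over totally real fields are rational sums of squares.
\emph{Proc. Amer. Math. Soc.}, 137:921--930, 2009.

\bibitem{hodkinson}
I.~Hodkinson and M.~Otto.
Finite conformal hypergraph covers and Gaifman cliques in finite structures.
\emph{Bull. Symbolic Logic}, 9:387--405, 2003.

\bibitem{hrushovski}
E.~Hrushovski. Extending partial isomorphisms of graphs.
\emph{Combinatorica}, 12:411--416, 1992.

\bibitem{lean}
G.~Jeong, S.~Park, J.~Hyun, S.~Oum, and H.~Yang.
Formalizing flag algebras in Lean. arXiv:2607.23500, 2026.

\bibitem{laplagne}
S.~Laplagne.
Facial reduction for exact polynomial sum of squares decomposition.
\emph{Math. Comp.}, 89:859--877, 2020.

\bibitem{liliu}
H.~Li and X.~Liu. Turing universality, computability, and incompleteness in
hypergraph Tur\'an theory. arXiv:2609.04295, 2026.

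\bibitem{peyrl}
H.~Peyrl and P.~A. Parrilo.
Computing sum of squares decompositions with rational coefficients.
\emph{Theoret. Comput. Sci.}, 409:269--281, 2008.

\bibitem{razborov}
A.~A. Razborov. Flag algebras.
\emph{J. Symbolic Logic}, 72:1239--1282, 2007.

\bibitem{curves}
C.~Scheiderer. Sums of squares on real algebraic curves.
\emph{Math. Z.}, 245:725--760, 2003.

\bibitem{scheiderer}
C.~Scheiderer. Sums of squares of polynomials with rational coefficients.
\emph{J. Eur. Math. Soc.}, 18:1495--1513, 2016.

\bibitem{schweighofer}
M.~Schweighofer. Certificates for nonnegativity of polynomials with zeros on
compact semialgebraic sets. \emph{Manuscripta Math.}, 117:407--428, 2005.

\end{thebibliography}
\end{document}
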